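\documentclass{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\def\E{\mathbb E}
\def\NN{\mathcal N}
\def\DD{\mathcal D}
\def\Sc{\mathcal S}
\def\Lim{\text{\pounds}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{examples}[theorem]{Examples}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{convention}[theorem]{Convention}
\begin{document}
\title{On the elimination of neutrices, and optimization with perturbed data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A complete set of axioms is given for the external numbers of Nonstandard Analysis, with the algebraic operations, the exponential function and quantifiers over all neutrices. These quantifiers can be eliminated, and definable sets of reals are finite unions of convex sets. The calculus is decidable without the exponential, and with it is decidable relative to the real exponential field. Applications include piecewise internal representatives for flexible functions, and a Lagrange multiplier theorem with sensitivity analysis for imprecise objectives and imprecise constraints.
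\end{abstract}

\section{Introduction}

Neutrices and external numbers \cite{KB,DB} provide a calculus for orders of magnitude and the propagation of errors. Tran and Van den Berg \cite{TB} used it to obtain a Lagrange multiplier theorem for an imprecise objective function of two variables and one precise constraint. Their basic notions quantify over \emph{all} neutrices. A derivative is the least external number with a certain limit property, and one looks for optima on the largest possible neutrix with the smallest possible imprecision. So the calculus quantifies over sets of reals, and it is not clear that its laws can be listed, that its questions can be decided, or that the functions it defines have any regularity. In \cite{TB} even the existence of a real-valued representative is a standing assumption.

We settle these questions for everything that can be expressed by the algebraic operations and the exponential function. The Main Theorem (Theorem \ref{main}) is the analogue for external numbers of the theorems of Tarski \cite{Ta} and Wilkie \cite{Wi}. Finitely many axioms on neutrices, added to the laws of the real exponential field, imply every true statement of the calculus. All quantifiers over neutrices can be replaced by one comparison of orders of magnitude. Every definable set of reals has finitely many convex components. The theory is decidable relative to that of the real exponential field, which it contains, and the theory without the exponential is decidable unconditionally. For instance, an algorithm decides whether a proposed multiplier rule holds for all polynomial problems with external coefficients of given degree and dimension, and all neutrices. The natural numbers, which figure in the axiomatics of \cite{DB17}, are necessarily left out of the language.

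We deduce that every definable flexible function is represented piecewise by finitely many smooth internal functions. For the optimal value of a bounded problem this yields a sensitivity theorem, with any number of variables and of imprecise constraints, and no constraint qualification. For all budgets outside a nowhere dense set there is a real Lagrange multiplier, and it belongs to the neutrix-derivatives of the optimal value.

Earlier results of this kind concern convex sets fixed in advance. Cherlin and Dickmann \cite{CD} treat a convex subring of a real closed field, and Van den Dries and Lewenberg \cite{DL} a $T$-convex subring of an o-minimal field; our Case I below follows their pattern. Baisalov and Poizat \cite{BP} prove finiteness of the number of components for fixed convex predicates. Closest is the work of Tressl \cite{Tr1,Tr2}, who determines the theory of one cut in a polynomially bounded field, and of certain cuts in exponential fields. These results do not cover quantifiers over neutrices. To handle them we expand each neutrix into a possibly infinite continued exponential, and show that two expansions can interact only through a common tail. This step uses the towers of fields of \cite{DMM} and the valuation property of \cite{DS}. Related nested exponentials appear in the work of Schmeling \cite{Sch} on transseries and of Freni \cite{Fr1,Fr2} on o-minimal types.

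Section \ref{prel} presents the axioms. Continued exponentials are studied in Section \ref{chains}, and used in Section \ref{match} to compare two models. Section \ref{elim} contains the Main Theorem. Flexible functions are the subject of Section \ref{flex}, and Lagrange multipliers of Section \ref{lag}.

We argue in ordinary mathematics about arbitrary models of the axioms. Hence the conclusions apply to Robinson's hyperreals as well as to the axiomatic setting $IST$ of \cite{TB}.

\section{Preliminaries}\label{prel}
\subsection{Precise numbers}

\begin{convention}
Throughout, $T_0$ is the theory of a polynomially bounded o-minimal expansion of the real field in which $\exp|_{[0,1]}$ is definable without parameters, and $T$ is the theory of this structure with $\exp$ added. The basic case is the theory $T=T_{\exp}$ of the real exponential field. One may also include all restricted analytic functions. By $R$ we denote a model of $T$. Sets and functions definable in $R$ with parameters are called \emph{$T$-definable}; in Nonstandard Analysis they are internal.
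\end{convention}

The theory $T$ is o-minimal \cite{Wi,DS}. We use freely the Monotonicity Theorem, cell decomposition and the exchange property. Definably closed sets are elementary substructures, and the $T$-type of an element over such a set is determined by its cut. See \cite{D98} for background. We write $A\langle x\rangle$ and $A\langle x\rangle_0$ for the definable closures of $A\cup\{x\}$ with respect to $T$ and $T_0$.

An element is \emph{finite} if it is bounded by an ordinary integer. Let $v$ be the valuation whose ring consists of the finite elements, and write $x\asymp y$ if $v(x)=v(y)$. The value group $v(F)$ of a model $F$ of $T_0$ is a vector space over the field $\Lambda$ of exponents of $T_0$. In the basic case $\Lambda=\mathbb Q$. We need two known results.

\begin{theorem}\label{known}
\begin{enumerate}[(a)]
\item {\rm\cite[Theorem B]{DS}} The $T$-definable closure of a set is its closure under $\exp$, $\log$ and the functions which are $T_0$-definable without parameters.
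\item {\rm(\cite{D97,DS}; see \cite[(4.1)]{Tr2})} Let $F\subseteq R$ be $T_0$-definably closed and $G=F\langle x\rangle_0$. If $\gamma\in v(G)\setminus v(F)$, then $v(G)=v(F)\oplus\Lambda\gamma$, and $v(x-a)\notin v(F)$ for some $a\in F$.
\end{enumerate}
\end{theorem}

\subsection{Neutrices and external numbers}

A \emph{halfline} is a downward closed subset of $R$. If $N$ is a convex additive subgroup, the \emph{upper} and \emph{lower edge} of $a+N$ are the halflines
$$\{x:\exists t\in N\ (x\leq a+t)\},\qquad \{x:\forall t\in N\ (x<a+t)\}.$$
Either edge determines $a+N$, for $N$ is the group of translations preserving it, and between two cosets of $N$ lies a third. For a convex subgroup $K$ containing $1$ we define the convex subgroups
$$U_+(K)=\{x:\exists t\in K\ (|x|\leq e^t)\},\qquad U_-(K)=\{x:\forall t\in K\ (|x|<e^t)\}.$$
A convex subgroup $K$ is \emph{closed} if $\exp K\subseteq K$. Then $1\in K$ and $U_+(K)=K$.

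\begin{definition}\label{axioms}
A \emph{model} is a two-sorted structure $(R,\NN,\in)$ satisfying the following first-order axioms. The members of $\NN$ are its \emph{neutrices}.
\begin{enumerate}[(N1)]
\item $R\models T$, and $\NN$ is a set of convex subgroups of $R$, with $R\in\NN$.
\item The neutrices are exactly the sets $pU_s(K)$ with $p>0$, $s\in\{+,-\}$ and $1\in K\in\NN$.
\item There is a least neutrix $\Lim$ containing $1$, and it is closed. For every $x$ there is a least closed neutrix $E(x)$ containing $x$. For every $x\notin\Lim$ there is a greatest closed neutrix $E^-(x)$ not containing $x$.
\item Call the neutrices $E(x)$, $E^-(x)$ \emph{principal}, and the other closed neutrices \emph{free}. Then $R$ is free, and if $y\notin E(x)$, some free neutrix contains $x$ but not $y$.
\end{enumerate}
An \emph{external number} is a set $\alpha=a+N$ with $a\in R$ and $N={\rm N}(\alpha)\in\NN$. The set of external numbers is $\E$. We write $x\ll y$ if $y\notin E(x)$.
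\end{definition}

Observe that
\begin{equation}\label{ll}
\Lim=E(0),\qquad x\notin E(a)\Leftrightarrow a\ll x,\qquad x\in E^-(a)\Leftrightarrow x\ll a.
\end{equation}
By (N4) we never have $E(x)=E^-(y)$. So there are three mutually exclusive \emph{kinds} of closed neutrices: the $E(x)$, the $E^-(x)$ and the free ones. If $0<a\in N\in\NN$, then $a^{-1}N$ is a neutrix containing $1$, hence $a\Lim\subseteq N$.

Proposition \ref{models} provides the intended models. Its first step is the Generalized Dedekind Completeness of \cite{VB,DB}.

\begin{proposition}\label{models}
Let $\kappa$ be an uncountable cardinal. Assume that some element of $R$ lies strictly between $S$ and $S'$ whenever $S<S'$ are subsets of cardinality less than $\kappa$. Call a halfline \emph{$\kappa$-generated} if it has a cofinal subset, or its complement a coinitial subset, of cardinality less than $\kappa$. Let $\NN$ consist of the convex subgroups with $\kappa$-generated upper edge. Then $(R,\NN)$ is a model.
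\end{proposition}
\begin{proof}
Firstly, we show that a $\kappa$-generated halfline $C\neq\emptyset,R$ is an edge. By reflection we may assume that it has a cofinal subset $S$ with $|S|<\kappa$. If some $s\in S$ satisfies $2s'-s\in C$ for all $s'\in S$, then $K=\{x:s+|x|\in C\}$ is a convex group, and $C$ is the upper edge of $s+K$. Otherwise choose for every $s\in S$ some $s'\in S$ with $2s'-s\notin C$, and take $b>S$ below all these numbers. Then $b\notin C$, and $(s+b)/2\in C$ for all $s\in S$. So $K=\{x:b-|x|\notin C\}$ is a convex group, and $C$ is the lower edge of $b+K$. In both cases $K\in\NN$.

Let $N\in\NN$. The halfline $\{t:e^t\in N\}$ is $\kappa$-generated and invariant under translation by $1$. So it is an edge of some $a+K$ with $1\in K\in\NN$, which means that $N=e^aU_\pm(K)$. The converse part of (N2) is clear.

As for (N3), $\Lim$ consists of the finite elements, $E(x)$ is the convex hull of the iterates $\pm\exp_n|x|$, and $E^-(x)=\bigcap_n(-\log_n|x|,\log_n|x|)$. Countable sets are bounded, so $R$ is free. If $x\ll y$, some $z$ lies between all $\exp_n|x|$ and all $\log_n|y|$, and then $x\ll z\ll y$. Repeating this we get $x\ll z_1\ll z_2\ll\cdots\ll y$. The closed neutrix $\bigcup_nE(z_n)$ is not of the form $E(w)$. Nor is it of the form $E^-(w)$, for some element would lie between all $z_n$ and all $\log_n|w|$.
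\end{proof}

\begin{examples}
The proposition applies to $\kappa$-saturated hyperreals, with the neutrices which are galaxies or halos. The axioms also hold for the neutrices of $IST$: there (N2) is Generalized Dedekind Completeness applied to $\{t:e^t\in N\}$, and (N3), (N4) are verified as above. If $\eps>0$ is infinitesimal, then $\oslash=U_-(\Lim)$ and $\Lim e^{-@/\eps}=U_-(\oslash/\eps)$, in the notation of \cite{TB}. In a general model $\Lim$ may contain elements which are not finite.
\end{examples}

\begin{definition}
An \emph{expansion} of a neutrix $N$ is a sequence of neutrices $N_0=N,N_1,\dots$ with
\begin{equation}\label{expn}
N_n=p_nU_{s_n}(N_{n+1}),\qquad p_n>0,\quad 1\in N_{n+1}.
\end{equation}
If $N_n$ is closed, we require $p_n=1$, $s_n=+$ and $N_{n+1}=N_n$.
\end{definition}

Expansions exist by (N2). They need not reach a closed neutrix. An example in the hyperreals is the convex hull of the numbers $\pm\exp_n(1+\log_n\omega)$, with $\omega>0$ unlimited and $n$ standard.

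\begin{proposition}\label{distinct}
The terms of an expansion, up to and including the first closed one if there is any, are pairwise distinct.
\end{proposition}
\begin{proof}
We have $e^tN_n=N_n$ for $t\in N_{n+1}$. So if $1\in N_n$, then $\exp N_{n+1}\subseteq N_n$. Hence $N_{n+1}\subseteq N_n$, with equality only if $N_n$ is closed. If $1\notin N_0$, then $N_0$ differs from all later terms.
\end{proof}

\subsection{Flexible functions}

\begin{convention}
From now on \emph{definable} means first-order definable in a model $(R,\NN)$, with parameters and quantifiers of both sorts. A \emph{flexible function} is a map $F:X\to\E$, $X\subseteq R^n$, such that $\{(x,t):t\in F(x)\}$ is definable. This is narrower than in \cite{TB}, where any formula of $IST$ is allowed.
\end{convention}

The Minkowski operations on $\E$ are definable. So is the relation $\alpha\geq\beta$, which means that every element of $\alpha$ is at least some element of $\beta$. Polynomials with external coefficients are flexible functions, as are functions built from $\exp$ and $\log$ by cases on external intervals.

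We recall the derivative of \cite{TB}. Let $M\neq R$ be a neutrix. An external number $\alpha$ is an \emph{$M$-limit} of $H(t)$ if for every $\eps>{\rm N}(\alpha)$ there is $\delta>M$ such that $|H(t)-\alpha|<\eps$ whenever $M<|t|<\delta$. The partial derivative $\frac{\partial F}{\partial_Mx_j}(a)$ is the least $M$-limit of $(F(a+te_j)-F(a))/t$. This notion is definable, uniformly in $M$ and $a$. The same is true for the other limits and for the local near-minimizers of \cite{TB}.

\section{Continued exponentials}\label{chains}

Let $A$ be an elementary substructure of $R$. We study the orders of magnitude which appear when one element is adjoined to $A$.

\begin{definition}
An element $y>0$ is \emph{new} if $v(y)\notin v(A)$. Equivalently, $H=\{a\in A:|a|<y\}$ is a group, and then we say that $y$ \emph{realizes} $H$. A \emph{chain} is a sequence $(y_n)_{n\geq0}$ of new elements such that $y_n=p_ne^{s_ny_{n+1}}$, with $0<p_n\in A$ and $s_n=\pm$. The \emph{trace} of a neutrix $N$ is $N\cap A$.
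\end{definition}

Let $N=pU_s(K)$ with $0<p\in A$. The map $z\mapsto y=pe^{sz}$ is a monotone bijection from $R$ to $R^{>0}$, which maps $A$ onto $A^{>0}$. It maps the upper edge of $K$ onto $N^{>0}$ if $s=+$, and onto $R^{>0}\setminus N$ if $s=-$. So the trace of $K$ determines the trace of $N$, and $y$ realizes $N\cap A$ if and only if $z$ realizes $K\cap A$.

Consequently, if \eqref{expn} holds with all $p_n\in A$ and $y_0$ realizes $N_0\cap A$, we obtain a chain in which $y_n$ realizes $N_n\cap A$. It satisfies the \emph{sign rule}
\begin{equation}\label{sign}
y_0\in N_0\Leftrightarrow
\begin{cases}y_n\in N_n&\text{if an even number of $s_0,\dots,s_{n-1}$ are negative,}\\
y_n\notin N_n&\text{otherwise.}\end{cases}
\end{equation}

The next theorem says that all chains in the field generated by one chain eventually meet it.

\begin{theorem}\label{tail}
Let $(y_n)$ be a chain and $B=A\langle y_0\rangle$.
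\begin{enumerate}[(a)]
\item Every $x\in B\setminus A$ has the form $a\pm z_0$, where $a\in A$ and $z_0$ is the first term of a chain in $B$.
\item If $(z_m)$ is a chain in $B$, then $z_m\asymp y_n$ for some $m,n\geq1$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $a\in A$ and $|w|$ is new, then $v(a+w)\leq v(w)$. Since $y_n\not\asymp p_n$, every $y_{n+1}$ is infinite. For $n\geq1$ it follows that $v(y_{n+1})\geq v(\log y_n)>v(y_n)$. Let $0<a\in A$, and let $q_n\in\Lambda$ be almost all zero, with first non-zero term $q_j$. Then
\begin{equation}\label{mono}
\log\Big(a\prod_ny_n^{q_n}\Big)=b+w,\qquad b\in A,\quad w=\sum_nq_ns_ny_{n+1}\asymp y_{j+1}.
\end{equation}
This element is infinite. Hence the $v(y_n)$ are $\Lambda$-independent over $v(A)$.

Put $F_0=A\langle y_0,y_1,\dots\rangle_0$. By Theorem \ref{known}(b), $v(F_0)=v(A)\oplus\bigoplus_n\Lambda v(y_n)$. A $T_0$-definably closed field contains the exponentials of its finite elements, and the logarithms of its positive elements $u\asymp1$. So \eqref{mono} shows that $F_0$ is closed under $\log$.

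Suppose that $F_i$ is closed under $\log$, that $x_i\in F_i$ and that $e^{x_i}\notin F_i$. Put $F_{i+1}=F_i\langle e^{x_i}\rangle_0$. If $e^{x_i}\asymp g$ with $0<g\in F_i$, then $x_i-\log g$ is a finite element of $F_i$, whence $e^{x_i}\in F_i$, a contradiction. Therefore $v(F_{i+1})=v(F_i)\oplus\Lambda v(e^{x_i})$. It follows that $F_{i+1}$ is closed under $\log$, and that
\begin{equation}\label{down}
z>0,\ v(z)\in v(F_{i+1})\ \Rightarrow\ \log z\text{ is at finite distance from an element of }F_i.
\end{equation}
By Theorem \ref{known}(a), each element of $B$ lies in the last field $F_k$ of some finite tower of this type.

(a) By the above, $x\in F=A\langle w_1,\dots,w_r\rangle_0$, where the $v(w_i)$ are independent over $v(A)$. By exchange, $F$ is generated over $A\langle x\rangle_0$ by $r-1$ elements. Each of them raises the dimension of the value group by at most one. So $v(A\langle x\rangle_0)\neq v(A)$, and by Theorem \ref{known}(b) some $z_0=|x-a|$ with $a\in A$ is new. Applying this to $\log z_0\in B\setminus A$ we find $z_1$, and so on.

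(b) Take a tower with $z_0\in F_k$. If $v(z_m)\in v(F_{i+1})$, then by \eqref{down} the infinite element $z_{m+1}$ is at finite distance from an element of $F_i$, so $v(z_{m+1})\in v(F_i)$. Hence $v(z_k)\in v(F_0)\setminus v(A)$. By \eqref{mono}, $\log z_k=b+\tilde w$, with $b\in A$ and $\tilde w\asymp y_{j+1}$ for some $j$. Thus $\tilde w\pm z_{k+1}\in A$ for one of the signs. Both terms have their value outside $v(A)$, so these values are equal, i.e.\ $z_{k+1}\asymp y_{j+1}$.
\end{proof}

Call $y,z\geq0$ \emph{equivalent} if $y\leq\exp_nz$ and $z\leq\exp_ny$ for some $n$. Equivalent elements belong to the same closed neutrices.

\begin{proposition}\label{closed}
\begin{enumerate}[(a)]
\item Every $z\geq0$ is equivalent to an element of $A$, or realizes a closed subgroup of $A$.
\item Let $c$ realize a closed subgroup $H$ of $A$. Then $(\log_nc)$ is a chain whose terms all realize $H$. Every $z\in A\langle c\rangle$ which realizes a closed subgroup is equivalent to $c$.
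\end{enumerate}
\end{proposition}
\begin{proof}
(a) A finite $z$ is equivalent to $0$. For infinite $z$, the set $W=\{a\in A:\exp_n|a|<z\text{ for all }n\}$ is a closed subgroup. If $z$ does not realize it, some $a\in A\setminus W$ satisfies $0\leq a<z$, and $a$ is equivalent to $z$.

(b) The exponential maps the upper edge of $H$ in $A$ onto $H^{>0}$, which gives the first assertion. It applies to $z$ too, so $\log_mz\asymp\log_nc$ for some $m,n$ by Theorem \ref{tail}(b).
\end{proof}

\section{Matchings between models}\label{match}

A set is \emph{small} if its cardinality does not exceed that of the set of formulas. A model is \emph{saturated} if it realizes all types over small sets. Every model has a saturated elementary extension. In this section we construct a back-and-forth system between two saturated models $(R,\NN)$ and $(R',\NN')$.

\begin{definition}
A \emph{matching} consists of an isomorphism $a\mapsto a'$ between small elementary substructures $A$ of $R$ and $A'$ of $R'$, and a map $N\mapsto N'$ from a small set $\DD\subseteq\NN$ to $\NN'$, with $R\in\DD$ mapped to $R'$, such that the following conditions hold.
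\begin{enumerate}[(M1)]
\item For $a,b\in A$ and $N\in\DD$ we have $a\in N\Leftrightarrow a'\in N'$ and $a\ll b\Leftrightarrow a'\ll b'$.
\item Distinct members of $\DD$ have distinct traces.
\item For every $N\in\DD$ one of three alternatives holds:
\begin{enumerate}[(i)]
\item $(N,N')$ is $(E(a),E(a'))$ or $(E^-(a),E^-(a'))$ with $a\in A$;
\item $N$ and $N'$ are free;
\item $N\cap A$ is not closed, and $(N,N')=(pU_s(K),p'U_s(K'))$ with $0<p\in A$ and $1\in K\in\DD$.
\end{enumerate}
\end{enumerate}
\end{definition}

The notion is symmetric in the two models, and is preserved by small increasing unions. Conditions (M2) and (M3) persist when $A$ is enlarged. Every $N\in\DD$ has an expansion within $\DD$, with coefficients in $A$, which is mapped to an expansion of $N'$. If its trace is closed, then $N$ and $N'$ are closed.

We first adjoin a number. Let $x\in R\setminus A$ and $B=A\langle x\rangle$. We choose $c\in B$ and a set $\Sc$ of neutrices as follows.
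\begin{description}
\item[Case I.] Some $c\in B$ realizes a closed subgroup of $A$. Then $\Sc$ consists of the closed members of $\DD$ and all $E(a)$, $E^-(a)$ with $a\in A$. We put $E(a)'=E(a')$ and $E^-(a)'=E^-(a')$.
\item[Case II.] Case I fails, but some $c\in B$ realizes the trace of some $N\in\DD$. Then $\Sc=\{N\}$.
\item[Case III.] Otherwise $c=x$ and $\Sc=\emptyset$.
\end{description}
By exchange $B=A\langle c\rangle$. By (M1) and \eqref{ll}, the traces of $K$ and $K'$ correspond for all $K\in\Sc$. In Cases I and II the element $c$ starts a chain $(y_n)$, given by $y_n=\log_nc$ and by the expansion of $N$, respectively.

\begin{proposition}\label{number}
There exists $c'\in R'\setminus A'$ such that
\begin{equation}\label{cond}
a<c\Leftrightarrow a'<c'\quad(a\in A),\qquad c\in K\Leftrightarrow c'\in K'\quad(K\in\Sc).
\end{equation}
For every such $c'$, the assignment $c\mapsto c'$ extends the matching to $(B,\DD)$.
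\end{proposition}
\begin{proof}
Firstly, we prove existence. By saturation it suffices to satisfy finitely many conditions. This is clear in Case III. In the other cases we look for $c'>0$ subject to lower bounds $c'>a'\geq0$ or $c'>K'$, and upper bounds $c'<b'$ or $c'\in K'$. We include the bound $c'\in R'$. It is enough that each lower bound is compatible with each upper bound.

This is obvious for two numbers. If $0\leq a<c\in K$, then $a'\in K'$, and $K'$ has no greatest element. Indeed $K'\neq\{0\}$, for if $c$ realizes $\{0\}$, then $1/c$ realizes $A$ and we are in Case I. If $K<c<b$, then $K'<b'/2<b'$.

Finally let $K_1<c\in K_2$. We must show that $K_1'\subsetneq K_2'$. This is clear if the traces of $K_1$ and $K_2$ differ. If they agree, we are in Case I by (M2). Then $K_2$ is not of the form $E(a)$ with $a\in A$, and $K_1$ is not of the form $E^-(a)$ with $a\in A$, for either would give $K_2\subseteq K_1$. By (M2) they are not both free. So they are of different kinds, and $K_1=E(a)$ or $K_2=E^-(a)$ for some $a\in A$. Accordingly $a'\in K_2'$ or $a'\notin K_1'$, and in both cases $K_1'\subseteq K_2'$. The inclusion is strict because the kinds differ.

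Secondly, let $c'$ satisfy \eqref{cond}. By o-minimality we obtain an isomorphism $z\mapsto z'$ from $B$ to $A'\langle c'\rangle$, and only (M1) needs verification. By Proposition \ref{closed}, each $|z|$ with $z\in B$ is equivalent to an element of $A$ or, in Case I, to $c$. The isomorphism preserves equivalence. So it preserves $\ll$, by (M1) for $A$, \eqref{ll} and \eqref{cond}.

Let $M\in\DD$ and $0<z\in B$. If $z$ does not realize $M\cap A$, then either $z\leq a$ for some $a\in M\cap A$, or $z\geq a$ for some positive $a\in A\setminus M$. Hence $z\in M\Leftrightarrow z'\in M'$. If $z$ realizes $M\cap A$, we are in Case I or II, and the expansion of $M$ gives a chain $(z_m)$ with $z_0=z$. By Theorem \ref{tail}(b), $z_m\asymp y_n$ for some $m,n$. These two elements realize the same subgroup of $A$ and belong to the same neutrices.

In Case I the trace of $M_m$ is therefore closed. So $M_m\in\Sc$, and $z_m\in M_m\Leftrightarrow c\in M_m$. In Case II we have $M_m=N_n$ by (M2), so $z_m\in M_m\Leftrightarrow y_n\in N_n$. In both cases the sign rule \eqref{sign} shows that $z\in M$ is equivalent to $c\in K$, or to $c\notin K$, for a certain $K\in\Sc$. The same steps, with the same signs, apply to $z',M',c',K'$. Hence $z\in M\Leftrightarrow z'\in M'$ by \eqref{cond}.
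\end{proof}

Next we adjoin a neutrix. The point is that an infinite expansion can be approximated by terminating ones.

\begin{proposition}\label{neutrix}
For every $N\in\NN$, a matching can be extended to one with $N\in\DD$.
\end{proposition}
\begin{proof}
Take an expansion \eqref{expn} of $N$, and stop at the first term $N_k$ which is closed or lies in $\DD$, if there is one. The terms are distinct by Proposition \ref{distinct}. Using Proposition \ref{number} repeatedly, we enlarge $A$ until it contains the following elements:
\begin{itemize}
\item all the $p_n$;
\item for each non-closed $N_n$, some $a\in N_n$ with $e^a\notin N_n$;
\item for any two distinct members of $\DD\cup\{N_0,N_1,\dots\}$, an element of their difference;
\item if $N_k$ is principal, some $a$ with $N_k=E(a)$ or $N_k=E^-(a)$.
\end{itemize}
It remains to find neutrices $N_n'$ with the corresponding traces, such that $N_n'=p_n'U_{s_n}(N_{n+1}')$ and such that the last pair, if any, satisfies (M3).

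Assume that the expansion stops. If $N_k$ lies in $\DD$ or is principal, $N_k'$ is prescribed. Otherwise $N_k\neq R$ is free. For $a\in N_k\cap A$ and $b\in A\setminus N_k$ we have $a\ll b$, so $a'\ll b'$, and by (N4) a free neutrix contains $a'$ but not $b'$. By saturation there is a free $N_k'$ with the required trace. Now the equations define $N'_{k-1},\dots,N_0'$, and their traces are correct by the discussion preceding \eqref{sign}.

Assume that the expansion does not stop. By saturation it suffices, for each $k\geq1$, to satisfy the equations for $n<k$ and finitely many conditions on the traces of $N_0',\dots,N_k'$. We include the conditions $1\in N_n'$ for $1\leq n\leq k$. Through the equations, all these conditions follow from two conditions $a'\in N_k'$ and $b'\notin N_k'$, where $1\leq a\in N_k\cap A$ and $0<b\in A\setminus N_k$. Since $a\Lim\subseteq N_k$, we have $0\ll b/a$. Hence $0\ll b'/a'$, and we may take $N_k'=a'\Lim'$.
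\end{proof}

Matchings preserve atomic formulas, and by Propositions \ref{number} and \ref{neutrix} they extend in both directions to any element of either sort. By induction on formulas we conclude:

\begin{theorem}\label{elementary}
A matching preserves the truth of all formulas with parameters in $A\cup\DD$.
\end{theorem}

\section{Elimination of neutrices}\label{elim}

In a saturated model, a \emph{base} is a pair $(A,\DD)$ on which the identity is a matching. The first paragraph of the proof of Proposition \ref{neutrix} shows that any finitely many parameters lie in a base, where $\DD$ consists of $R$ and terms of chosen expansions of the parameters. If $(A,\DD)$ is a base, so is $(A\langle x\rangle,\DD)$ for every tuple $x$.

Let $x\in R\setminus A$, and let $P$ be the set of elements with the same cut over $A$ as $x$. Take $c$ and $\Sc$ as in Section \ref{match}, and write $c=h(x)$, where $h$ is $T$-definable over $A$. Then $h$ is strictly monotone on an interval $I\supseteq P$ defined over $A$, and in Cases I and II we may assume that $h>0$ on $I$. The same case, the same $h$ and the same $\Sc$ serve for all elements of $P$.

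\begin{proposition}\label{types}
\begin{enumerate}[(a)]
\item Two elements $x_1,x_2\in P$ have the same type over the base if and only if $h(x_1)$ and $h(x_2)$ belong to the same members of $\Sc$.
\item In Cases I and II, every $x_1\in P\cap A\langle x\rangle$ has the same type over the base as $x$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The members of $\Sc$ are definable over the base, so the condition is necessary. If it holds, then by Proposition \ref{number} the assignment $h(x_1)\mapsto h(x_2)$ extends the identity to a matching. It maps $x_1$ to $x_2$, and Theorem \ref{elementary} applies.

(b) The element $z=h(x_1)\in A\langle c\rangle$ realizes the same subgroup as $c$. In Case I it is equivalent to $c$ by Proposition \ref{closed}(b). In Case II the expansion of $N$ gives chains $(y_n)$ and $(z_m)$ starting at $c$ and $z$. It has no closed term, since Case I fails. By Theorem \ref{tail}(b) some $z_m\asymp y_n$. Then $N_m=N_n$ by (M2), so $m=n$ by Proposition \ref{distinct}, and \eqref{sign} gives $z\in N\Leftrightarrow c\in N$. In both cases we conclude by (a).
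\end{proof}

\begin{theorem}[Main Theorem]\label{main}
\begin{enumerate}[(a)]
\item The axioms {\rm(N1)--(N4)} are complete. For $T=T_{\exp}$ their set of consequences is decidable relative to $T_{\exp}$.
\item In every model, a subset of $R^n$ definable without parameters is a Boolean combination of sets
$$\{x:f(x)>0\},\qquad\{x:f(x)\ll g(x)\},$$
where $f,g$ are $T$-definable without parameters. With parameters the same holds if we allow parameters in $f,g$ and add the sets $\{x:f(x)\in N\}$, $N\in\NN$.
\item Every definable subset of $R$ is a finite union of convex sets. Their number has a bound which depends only on the defining formula, and not on its parameters.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The definable closure of $\emptyset$ in a model of $T$ is Archimedean, hence contained in $\Lim$. With $\DD=\{R\}$ it gives a matching between any two saturated models. By Theorem \ref{elementary} they satisfy the same sentences. Only finitely many axioms were added to $T$. So, given an oracle for $T_{\exp}$, we decide a sentence by searching for a proof of it or of its negation.

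(b) Assume first that the model is saturated, and take a base containing the parameters. If there are none, take the base used in (a). Let the tuples $x,y$ belong to the same sets of the listed forms over this base. Characteristic functions are among the $f$, so $x\mapsto y$ defines an isomorphism $A\langle x\rangle\to A\langle y\rangle$ over $A$. It satisfies (M1). Hence it is a matching, and $x,y$ have the same type. By compactness, every formula over the base is equivalent to a Boolean combination of the listed ones. The existence of parameters for which a given combination defines a given set is a first-order statement. So it descends from a saturated elementary extension to any model.

(c) Let $X\subseteq R$ be definable over a base in a saturated model. By Proposition \ref{types}(a), the type of each $x\in X\setminus A$ is determined by convex sets definable over the base, namely intervals and sets of the form $\{y\in I:h(y)\in K\}$ or $\{y\in I:h(y)\notin K\}$. By saturation a finite intersection of them is contained in $X$. For $x\in X\cap A$ we use $\{x\}$. Again by saturation, finitely many of these convex sets cover $X$. If the number of components were unbounded for some formula, saturation would give parameters with infinitely many components. The bound holds in all models by (a).
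\end{proof}

By \cite{MW}, Schanuel's conjecture implies that $T_{\exp}$ is decidable, and then so is the theory of the external numbers with the exponential. For the algebraic operations no conjecture is needed.

\begin{theorem}\label{algebraic}
Let $R$ be a real closed field with the order property of Proposition \ref{models}, and define $\NN$ as there. The theory of $(R,+,\cdot,<,\NN,\in)$ is independent of $R$ and $\kappa$, and is decidable. It is also the theory of the reals and the neutrices of $IST$.
\end{theorem}
\begin{proof}
We modify Definition \ref{axioms}. Now $T$ is the theory of real closed fields, and a convex subgroup is \emph{closed} if it is a subring containing $1$. In (N2) and (M3) we require $K$ to be closed, with $U_+(K)=K$ and $U_-(K)$ the maximal ideal of $K$. In this form (N2) is the factorization of a neutrix into a number and an idempotent neutrix \cite{KB}. It follows from the first step of the proof of Proposition \ref{models}, applied to the group $(R^{>0},\cdot)$. For (N3), (N4) and the notion of equivalence we replace the iterates of $\exp$ by those of $x\mapsto1+x^2$.

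Proposition \ref{closed}(a) keeps its proof. The last assertion of Proposition \ref{closed}(b) also holds. Indeed, let $c$ and $z\in A\langle c\rangle$ realize convex subrings. Then $z\asymp ac^q$ with $0<a\in A$ and $q\in\mathbb Q$. If $z>c^n$ for all $n$, then $\sqrt z<a<z^2$, although $\sqrt z$ and $z^2$ realize the same subring. By exchange the roles of $c$ and $z$ can be reversed. So they are equivalent.

If $z$ realizes the trace of $pU_\pm(K)$, then $(z/p)^{\pm1}$ realizes $K\cap A$, and the sign rule holds for this one step. So Case II does not occur, and in Case I the element $(z/p)^{\pm1}$ is equivalent to $c$. This replaces the use of chains in Proposition \ref{number}. In Proposition \ref{neutrix} the expansion stops at some $k\leq1$. Hence the modified axioms are complete, as in Theorem \ref{main}(a). They form a recursive set, so their consequences are decidable.
\end{proof}

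\begin{remark}
Every maximal Hardy field satisfies the hypothesis of Theorem \ref{algebraic} with $\kappa=\aleph_1$ \cite{ADH}. Its neutrices are classes of germs of functions, such as $O(f)$ and $o(f)$. So these classical orders of magnitude and the external numbers obey the same first-order algebraic laws.
\end{remark}

\section{Representatives of flexible functions}\label{flex}

We show first that definitions never lead outside the external numbers, and describe the imprecisions which they can produce.

\begin{theorem}\label{edge}
Every definable halfline $C$ is an edge of an external number $\alpha$. Fix expansions of the neutrices among its parameters. Then ${\rm N}(\alpha)$ is obtained by finitely many operations $K\mapsto pU_\pm(K)$ from $R$, from a principal neutrix, or from a term of these expansions.
\end{theorem}
\begin{proof}
As in Theorem \ref{main}(b), we may work in a saturated model, over a base. The set $P$ of elements strictly between $C\cap A$ and $A\setminus C$ is non-empty. If $P\subseteq C$, then by saturation $C=(-\infty,b)$ with $b\in A\cup\{+\infty\}$. If $P\cap C=\emptyset$, likewise $C=(-\infty,a]$ or $C=\emptyset$. In these cases the neutrix is $R$ or $U_-(R)=\{0\}$.

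Assume now that $C$ splits $P$. Fix $x\in P$, with $c=h(x)$ and $\Sc$ as before. By Proposition \ref{types}(a) and saturation, whether an element $y\in P$ lies in $C$ is determined by finitely many conditions $h(y)\in K$ with $K\in\Sc$. Each of them divides $P$ into an initial and a final segment. So for one $K$ these segments are $P\cap C$ and $P\setminus C$. In particular $c$ realizes $K\cap A$. The expansion $(K_n)$ of $K$, which is constant if $K$ is closed, gives a chain $(y_n)$ with $y_0=c$.

By Theorem \ref{tail} we have $x=a\pm z_0$, with $a\in A$, a chain $z_i=q_ie^{t_iz_{i+1}}$, and $z_m\asymp y_n$ for some $m,n\geq1$. Put $M_m=K_n$ and $M_i=q_iU_{t_i}(M_{i+1})$ for $i<m$. By descending induction $z_i$ realizes $M_i\cap A$. For $i\geq1$ the element $z_i$ is infinite, so $1\in M_i$. Hence all $M_i$ are well-defined neutrices.

By \eqref{sign}, the statement $x-a\in M_0$ is equivalent to $h(x)\in K$, or to its negation. All relations used belong to the $T$-type of $x$ over $A$, so the same equivalence holds throughout $P$. Therefore an edge of $a+M_0$ splits $P$ at the same place as $C$, and is equal to $C$.
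\end{proof}

For the flexible functions considered here, the next theorem proves the existence of representatives, which is assumed in \cite{TB}, and shows that they can be taken piecewise internal.

\begin{theorem}\label{rep}
For every flexible function $F:X\to\E$ there are finitely many $T$-definable functions $f_1,\dots,f_k$ such that for each $x\in X$ some $f_i(x)$ belongs to $F(x)$.
\end{theorem}
\begin{proof}
Again we may work in a saturated model. We claim that an external number $\alpha$ which is definable over a base $(A,\DD)$ meets $A$. Let $x\in\alpha$, and assume that $x\notin A$. In Case III we have $P\subseteq\alpha$ by Proposition \ref{types}(a). By saturation $\alpha$ contains an interval defined over $A$, so it meets $A$. In Cases I and II, Theorem \ref{tail}(a) gives $x=a\pm z$ with $a\in A$ and $z$ new. Then $a\pm2z\in P\cap A\langle x\rangle$, so $a\pm2z\in\alpha$ by Proposition \ref{types}(b). Hence $z\in{\rm N}(\alpha)$ and $a\in\alpha$.

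Now let $F$ be definable over $(A,\DD)$, and let $x\in X$. The claim for the base $(A\langle x\rangle,\DD)$ gives a function $f$, $T$-definable over $A$, with $f(x)\in F(x)$. By saturation finitely many such functions suffice.
\end{proof}

The pieces on which one $f_i$ is a representative may be external. Theorem \ref{prep} controls them by a single internal set, in the manner of the preparation of sets in valued fields \cite{CHR}. We use the maximum norm on $R^m$. Given a non-empty closed $T$-definable set $Z$ and a point $b\notin Z$, we put
$$d=d(b)={\rm dist}(b,Z),\qquad Q(b)=\{y:|y-b|\leq d/2\}.$$

\begin{theorem}\label{prep}
Let $X\subseteq R^m$ and let $F:X\to\E$ be a flexible function. There is a non-empty, closed, nowhere dense, $T$-definable set $Z\subset R^m$ with the following property. For every $b\in X\setminus Z$ we have $Q(b)\subseteq X$, and on $Q(b)$ the function $F$ has a $T$-definable representative of class $C^3$, whose partial derivatives of order at most $3$ have constant sign.
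\end{theorem}
\begin{proof}
Firstly, for a definable set $Y\subseteq R^m$ we find $Z$ such that every $Q(b)$ is contained in $Y$ or disjoint from it. Fix a coordinate $y_i$, and let $u$ denote the other coordinates. By Theorem \ref{main}(c), the section of $Y$ at $u$ is a Boolean combination of a bounded number of halflines, which mark the ends of its components and are definable uniformly in $u$. By Theorem \ref{edge} they are edges of external numbers $\alpha_j(u)$. Apply Theorem \ref{rep} to the flexible functions $\alpha_j$. Let $Z$ be the closure of the union of the resulting graphs $y_i=f(u)$, over all $i$. It has dimension less than $m$.

Let $y,\tilde y\in Q(b)$ differ only in the $i$-th coordinate, by at most $d/2$, and let $f(u)\in\alpha_j(u)$. The segment from $y$ to $\tilde y$ stays at distance at least $d/2$ from $Z$. So $y_i-f(u)$ and $\tilde y_i-f(u)$ have the same sign, and their ratio lies between $1/2$ and $2$. Hence $y_i$ and $\tilde y_i$ are on the same side of each edge of $\alpha_j(u)$, and $y\in Y\Leftrightarrow\tilde y\in Y$. Every point of $Q(b)$ is reached from $b$ by $m$ such moves.

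Secondly, take $f_1,\dots,f_k$ for $F$ from Theorem \ref{rep}. Apply the first part to each set $\{y\in X:f_i(y)\in F(y)\}$, and take the union of the sets $Z$; enlarging $Z$ only shrinks the boxes. Finally add the non-open cells of a cell decomposition on whose open cells all $f_i$ are of class $C^3$, with derivatives of constant sign. Each $Q(b)$ then lies in one open cell.
\end{proof}

\section{Lagrange multiplier}\label{lag}

Let $F:X\to\E$ be a flexible function on $X\subseteq R^n$. We assume that it is bounded, and after scaling that $F(x)\subseteq[-1,1]$. Let $X(y)\subseteq X$ be a definable family of feasible sets, depending on a budget $y\in R^m$. For instance, $X(y)$ may be given by imprecise constraints $y_i\in G_i(x)$ or $y_i\geq G_i(x)$, with flexible functions $G_i$. We consider the problems
\begin{equation}\label{prob}
\min_{x\in X(y)}F(x),\qquad y\in\Omega=\{y:X(y)\neq\emptyset\}.
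\end{equation}
The numbers which lie strictly below all $F(x)$, $x\in X(y)$, form a halfline. By Theorem \ref{edge} it is an edge of an external number $V(y)$, the \emph{optimal value}, which need not be attained. Thus $V$ is a flexible function on $\Omega$, and $F(x)\geq V(y)$ for $x\in X(y)$. The halfline contains $(-\infty,-1)$ but not $1$. So $1/2\notin{\rm N}(V(y))$ and $V(y)\subseteq[-2,2]$.

Let $Z$ be the set given by Theorem \ref{prep} for $V$. If $m=1$, it is finite. In the hyperreals its shadow is nowhere dense \cite{D97}, and $d(b)$ is not infinitesimal for standard $b$ outside this shadow. The passage from a quadratic minorant of the optimal value to an augmented Lagrangian, used below, is due to Rockafellar \cite{Ro}. For generic constraint qualification in precise tame problems, see \cite{BHP}.

\begin{theorem}\label{mult}
Let $b\in\Omega\setminus Z$, $d=d(b)$ and $\rho=256m^2/d^2$. There exists $\lambda\in R^m$ with $|\lambda|\leq32/d$ such that the following holds, whenever the neutrices $L,M,J$ satisfy
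$${\rm N}(V(y))\subseteq L\ \ (y\in Q(b)),\qquad d\notin M,\qquad M/d^2\subseteq J,\qquad L/t\subseteq J\ \ (t\notin M).$$
\begin{enumerate}[(a)]
\item For all $y\in\Omega$ and $x\in X(y)$,
$$F(x)-\lambda\cdot(y-b)+\rho|y-b|^2\geq V(b)+L.$$
\item For $1\leq i\leq m$,
$$\lambda_i\in\frac{\partial V}{\partial_My_i}(b)\subseteq\lambda_i+J.$$
\item Let $g:X\to R^m$ be definable, with $x\in X(g(x))$ for all $x\in X$. Let $a\in X$ satisfy $g(a)=b$ and $F(a)\subseteq V(b)+L$. Assume that there are $r>M$ and $1\leq\ell\in\Lim$ such that $a+te_j\in X$ and $|g(a+te_j)-b|\leq\ell|t|$ for $|t|<r$. Then
$$\beta=\frac{\partial(F-\lambda\cdot g)}{\partial_Mx_j}(a)\quad\text{satisfies}\quad\beta\subseteq J+{\rm N}(\beta).$$
\end{enumerate}
\end{theorem}
\begin{proof}
Let $f$ be the representative of $V$ on $Q(b)$ given by Theorem \ref{prep}, and put $\lambda=\nabla f(b)$. If $|u|\leq S$ on a box and $\partial_iu$ is monotone in $y_i$, then $\partial_iu$ lies between the difference quotients of $u$ with steps $\pm d/8$. So $|\partial_iu|\leq16S/d$ on the box with radius smaller by $d/8$. Applying this twice, starting from $|f|\leq2$, we get $|\partial_if|\leq32/d$ and $|\partial_j\partial_if|\leq512/d^2$ for $|y-b|\leq d/4$. By Taylor's formula,
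\begin{equation}\label{taylor}
|f(b+h)-f(b)-\lambda\cdot h|\leq\rho|h|^2\qquad(|h|\leq d/4).
\end{equation}

(a) Put $h=y-b$. If $|h|\leq d/4$, the inequality follows from $F(x)\geq f(y)+L$ and \eqref{taylor}. If $|h|>d/4$, then $|\lambda\cdot h|\leq32m|h|/d\leq\rho|h|^2/2$ and $\rho|h|^2/2\geq8$. So all elements of the left-hand side are at least $7$, which exceeds $f(b)$.

(b) Let $\alpha$ be an $M$-limit of the difference quotient of $V$, and let $\eps>{\rm N}(\alpha)$. For a suitable $t$ with $M<t<d/4$, the quotients of $f$ with steps $t$ and $-t$ are within $\eps$ of every element of $\alpha$. So is $\lambda_i$, which lies between them. Hence $\lambda_i\in\alpha$.

Conversely, let $\eps>J$. Then $\delta=\min\{d/4,\eps/(2\rho)\}>M$. For $M<|t|<\delta$, by \eqref{taylor} the difference quotient of $V$ is contained in $\lambda_i+[-\eps/2,\eps/2]+J$. So $\lambda_i+J$ is an $M$-limit.

(c) Let $\beta_0\in\beta$, and suppose that $\eps=|\beta_0|/4>J+{\rm N}(\beta)$. Take $\delta>M$ for $\eps$ from the definition of the $M$-limit $\beta$. Since $\rho\ell^2M\subseteq J$, there is a number $t$, of sign opposite to $\beta_0$, such that $M<|t|<\min\{\delta,r\}$ and $\rho\ell^2|t|<\eps$. Put $x=a+te_j$, and take $w_0\in F(a)$ and $w\in F(x)-\lambda\cdot(g(x)-b)$. By the choice of $\delta$,
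$$(w-w_0)/|t|<-|\beta_0|+\eps=-3\eps.$$
On the other hand, (a) with $y=g(x)$ gives $w-w_0\geq-\rho\ell^2t^2-l$ for some $l\in L$. As $l/|t|\in J$, it follows that $(w-w_0)/|t|>-2\eps$, a contradiction.
\end{proof}

If $L=M=\oslash$ and $d$ is not infinitesimal, we may take $J=\oslash$. Then (c) gives Lagrange equations of the type found in \cite{TB}, and (b) identifies the multiplier, up to an infinitesimal, with the marginal value of the budget. The two theorems do not contain each other, for \cite{TB} treats local minimizers of more general functions at a prescribed budget. The final example shows that an exceptional set of budgets cannot be avoided.

\begin{example}
We make the constraint in the last example of \cite{TB} imprecise. On $X=[-2,2]^2$, minimize $F(x)=-x_1-x_2^2+\oslash$ subject to $g(x)=x_1^2+x_2^2\in y+\oslash$. Theorem \ref{mult} applies after scaling $F$ by a standard factor. A direct computation gives
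$$V(y)=\begin{cases}-\sqrt y+\oslash&\text{if }0\leq y\leq1/4,\\ -y-1/4+\oslash&\text{if }1/4\leq y\leq2.\end{cases}$$
For $b=1$ the multiplier $\lambda=-1$ belongs to $\frac{\partial V}{\partial_\oslash y}(1)=-1+\oslash$, and at $a=(1/2,\sqrt3/2)$ both $\oslash$-derivatives of $F-\lambda g$ are equal to $\oslash$. For $b=0$ and $a=(0,0)$, the $\oslash$-derivative of $F-\lambda g$ with respect to $x_1$ is $-1+\oslash$ for every limited $\lambda$. So at this budget no limited multiplier exists.
\end{example}

\end{document}
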